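# The Price of Splitting a Smooth Objective over a Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed ADMM methods for non-convex problems give each node a loss that depends on the variable through an orthogonal projection. Their penalty parameters and rates are governed by the smoothness constants of these losses. The objective does not determine the losses, since nodes may trade any function of the variables they share. We ask how much smoothness is lost under the best possible splitting. For every family of coordinate projections, the worst-case factor is shown to equal the local mass of the inclusion–exclusion coefficients, up to a polynomial in the size and overlap of the neighborhoods. Over graphs of degree at most $d$, it is $2^{d\pm O(\log d)}$, although it is at most $\sqrt{d+1}$ for quadratic objectives. We also construct a single objective on which DISC-ADMM is fast when synchronous, but exponentially slower in $d$ if it must tolerate one node lagging by one iteration. This holds for every twice continuously differentiable splitting and every penalty.

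## I. Introduction

Many estimation, control, and learning problems over networks have an objective that is a sum of local terms. The alternating direction method of multipliers (ADMM) exploits this structure by letting each node work on its own term. Its non-convex and asynchronous variants have been studied extensively [1]–[6]. The DISC-ADMM framework of Kumar, Rajawat, and Palomar [1] treats different architectures together, by requiring only that the loss $g_k$ of node $k$ depend on the variable $z$ through an orthogonal projection $P_kz$.

These analyses assume that each $g_k$ is $L_g$-smooth and choose the penalty accordingly. For instance, [1] asks for $\rho>18L_g$. However, $L_g$ is not a property of the optimization problem. Adding a function of shared variables to one loss and subtracting it from another leaves $F=\sum_k g_k$ unchanged, and can make $L_g$ arbitrarily large. It is easy to split a smooth objective badly. We ask whether it is always possible to split it well:

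*If $F$ is $L$-smooth and can be written as $\sum_k g_k(P_kz)$, how small can $L_g$ be made?*

When every node sees every variable, one takes $g_k=F/K$. When $F$ is quadratic, one shares out the entries of its Hessian at little cost. The general answer turns out to be very different. Our contributions are the following.

- For every family of coordinate projections, we determine the worst-case ratio $L_g/L$ up to a polynomial in the local parameters. Plain inclusion–exclusion is optimal to this accuracy, and the size of the network plays no role.
- Over graphs of degree at most $d$, the worst ratio lies between $\Omega(2^d/d^2)$ and $2^{d+1}$. A circular wireless network gives the lower bound.
- On that network there is an objective for which tolerating a delay of one iteration costs DISC-ADMM a factor $2^{d-O(\log d)}$, however the objective is split into $C^2$ losses.
- On the same network, a strongly convex objective with condition number $1+O(d^22^{-d})$ may have no splitting into convex losses. The base of the exponential is sharp.

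We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the supremum norm, and $e_i$ for a coordinate vector. The smallest Lipschitz constant of $\nabla u$ is $L(u)$, with $L(u)=\infty$ if there is none. For a set $V$ of coordinates, $z_V$ is the corresponding subvector and $P_V$ sets all other coordinates to zero.

## II. Problem Formulation

Let $P_1,\dots,P_K$ be orthogonal projections on $\mathbb R^n$ such that $S:=\sum_kP_k$ is positive definite. A *splitting* of $F:\mathbb R^n\to\mathbb R$ is a family of continuous functions with

$$F=\sum_{k=1}^Kg_k,\qquad g_k(z)=g_k(P_kz).\tag{1}$$

We call $F$ *splittable* if it has a splitting. The *price of splitting* is

$$\Pi:=\sup_F\ \inf_{\{g_k\}}\ \frac{\max_kL(g_k)}{L(F)},\tag{2}$$

where $F$ ranges over splittable functions with $0<L(F)<\infty$, and $\{g_k\}$ over the splittings of $F$.

Except in Proposition 1, $P_k$ is the projection onto a set $\mathcal N_k$ of coordinates. Let $\mathcal A_i:=\{k:i\in\mathcal N_k\}$ be the set of nodes that see variable $i$, so that $S$ is diagonal with $S_{ii}=|\mathcal A_i|$. Define

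$$r:=\max_k|\mathcal N_k|,\qquad \Lambda:=\max_i|\mathcal A_i|,\qquad W_i:=\bigcup_{k\in\mathcal A_i}\mathcal N_k\setminus\{i\},\qquad \nu_i:=|W_i|.$$

Note that $\nu_i+1\le r\Lambda$. Both architectures of [1] are of this form.

*1) Fusion-centric architecture:* Here $P_k=I$ for all $k$. The equal splitting is optimal, and $\Pi=1/K$.

*2) Fully decentralized architecture:* Here $n=K$, and $\mathcal N_k$ consists of node $k$ and its neighbors in a graph. If the maximum degree is $d$, then $r=\Lambda=d+1$. We write $\Pi(d)$ for the supremum of $\Pi$ over all graphs of maximum degree at most $d$.

## III. Splitting by Inclusion–Exclusion

### A. Counting numbers

Let $\Sigma$ be the family of sets, including the empty set, that are contained in some $\mathcal N_k$. Define its counting numbers and their local masses by

$$c_V:=\sum_{U\in\Sigma,\ U\supseteq V}(-1)^{|U\setminus V|},\qquad M_i:=\sum_{V\in\Sigma,\ V\ni i}|c_V|,\qquad M:=\max_iM_i.\tag{3}$$

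For any function $u$, put

$$u_{[U]}(z):=\sum_{V\subseteq U}(-1)^{|U\setminus V|}u(P_Vz).\tag{4}$$

Suppose that $u$ depends only on $z_B$. If $U\not\subseteq B$, the terms of (4) cancel in pairs. Moreover, $\sum_{U\subseteq B}u_{[U]}=u$ by Möbius inversion. By linearity, every splittable $F$ satisfies

$$F(z)=\sum_{U\in\Sigma}F_{[U]}(z)=\sum_{V\in\Sigma}c_V\,F(P_Vz).\tag{5}$$

Each $F(P_Vz)$ is $L(F)$-smooth, and the term $V=\emptyset$ is constant. Giving each term to one node with $V\subseteq\mathcal N_k$ shows that

$$\Pi\le rM.\tag{6}$$

For a nonempty set $A$ of nodes, let $\mathcal N_A:=\bigcap_{k\in A}\mathcal N_k$. Substituting $1[U\in\Sigma]=\sum_A(-1)^{|A|+1}1[U\subseteq\mathcal N_A]$ into (3) gives

$$c_V=\sum_{A:\ \mathcal N_A=V}(-1)^{|A|+1}.\tag{7}$$

Hence $g_k(z)=\sum_{A\ni k}(-1)^{|A|+1}|A|^{-1}F(P_{\mathcal N_A}z)$ is also a splitting. A non-constant term has $A\subseteq\mathcal A_i$ for some $i\in\mathcal N_k$. If $|\mathcal A_i|=m$, the sum of $1/|A|$ over the sets with $k\in A\subseteq\mathcal A_i$ is $(2^m-1)/m$. Therefore

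$$\Pi\le r\,(2^\Lambda-1)/\Lambda.\tag{8}$$

**Example 1** (Graphs without short cycles). Suppose that the graph has girth at least five and node $i$ has degree $d_i$. Among the nonempty sets $A\subseteq\mathcal A_i$, there are $d_i+1$ singletons and $d_i$ pairs containing $i$. All the others have $\mathcal N_A=\{i\}$, and their signs in (7) add up to zero. Thus $M\le2d+1$.

**Example 2** (The circular network). Let $d\ge2$ be even. Place $K=d+2$ sensors evenly on a circle, with a radio range just below the diameter. Each node hears all nodes except the opposite one. Then $\Sigma$ consists of all proper subsets of the variables, every $c_V$ equals $\pm1$, and

$$M_i=2^{d+1}-1,\qquad \Lambda=\nu_i=d+1.$$

**Example 3** (Quadratic objectives). Let $F$ be splittable with constant Hessian $H$. Share each entry $H_{jl}$ equally among the nodes that see both $j$ and $l$. The matrix given to node $k$ has Frobenius norm at most that of $P_kHP_k$, which is at most $\sqrt r\,\|H\|$. Quadratics therefore lose at most a factor $\sqrt r$.

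**Example 4** (Two-hop neighborhoods). Let $F$ be splittable over a graph, and put

$$g_k(z):=F(z_1,\dots,z_k,0,\dots,0)-F(z_1,\dots,z_{k-1},0,\dots,0).$$

These functions add up to $F-F(0)$ and are $2L(F)$-smooth. Terms of $F$ that do not involve $z_k$ cancel in $g_k$, so $g_k$ depends only on variables within two hops of $k$. Allowing one extra hop thus reduces the factor to at most $2$.

### B. Arbitrary orthogonal projections

For general projections, the angles between the subspaces matter even for quadratics. Let $\Pi_{\rm quad}$ be the quantity (2) with $F$ and the $g_k$ restricted to quadratic polynomials. It is finite, because a linear map between finite-dimensional spaces has a bounded right inverse on its range.

**Proposition 1.** *For arbitrary orthogonal projections, $\Pi\le2^K(\Pi_{\rm quad}+1)$.*

A smooth splittable objective therefore always has a smooth splitting. What remains is the size of the constant.

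### C. Connections to existing works

- The penalty conditions in [1]–[6] treat the losses as given. Our lower bounds apply to all choices of the losses at once.
- Griewank and Toint [7] studied when a partially separable function can be made a sum of locally convex terms by shifting quadratics between them. That is a question about one Hessian. By Example 3, the obstruction found here cannot be seen in any single Hessian. Work on ridge functions [8] asks whether the components inherit the differentiability of their sum.
- The upper bounds use known tools. Formula (5) is the anchored decomposition [9], and the $c_V$ are the counting numbers of Kikuchi's method [10]. Proposition 1 adapts the averaging argument used for periodic decompositions [11], [12]. To our knowledge, no superpolynomial lower bound on (2) was known. A related exponential effect, over $\mathbb F_2$ and in Hamming norm, occurs in the expansion of multipartite complexes [13].
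- Vorob'ev [14] showed that consistent marginals on a cyclic complex may have no joint distribution. We use parity examples of Tseitin type, as in [15]. The functional $\mathbb E^*$ below is the familiar signed extension of consistent marginals [16].
- Lemma 2 is a measure-preserving version of covering constructions from finite model theory [17], [18]. Iterating such covers and applying the pigeonhole principle follows [18]. Finite covers that are locally acyclic are considerably harder to build [19]. We avoid them by averaging a test function along the whole sequence of covers.

## IV. DISC-ADMM with a Lagging Node

Consider DISC-ADMM [1] with linear surrogates and the quadratic Bregman term, without a regularizer, constraints, errors, or skipped updates. For $\rho>0$ and $\eta\in(0,\infty]$, let $\bar\rho:=\rho+1/\eta$. The updates are

$$\begin{aligned}z^{t+1}&=S^{-1}\sum_k\big(x_k^t+y_k^t/\rho\big),\\ x_k^{t+1}&=\big(\rho P_kz^{t+1}-y_k^t+x_k^t/\eta-\nabla g_k(z^{[t+1]_k})\big)/\bar\rho,\\ y_k^{t+1}&=y_k^t+\rho\,(x_k^{t+1}-P_kz^{t+1}).\end{aligned}\tag{9}$$

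We start from $x_k^0=P_kz^0$ and any multipliers with $y_k^0=P_ky_k^0$ and $\sum_ky_k^0=0$.

In *schedule $0$*, all nodes are synchronous, so $[t]_l=t$ for every $l$. In *schedule $k$*, node $k$ lags, with $[t]_k=t-1$, while the others remain synchronous. Both satisfy the delay assumption of [1] with a maximum delay of one.

For $F$ bounded below, the *rate constant* of schedule $k\in\{0,\dots,K\}$ is

$$C_k:=\sup_{z^0:\ F(z^0)>\inf F}\ \frac{\sum_{t\ge1}\|\nabla F(z^t)\|^2}{F(z^0)-\inf F}.\tag{10}$$

It is the best constant in the usual $O(1/T)$ bound on the average squared gradient.

The recursion can be written in terms of $z^t$ alone. Put $X^t:=\sum_kx_k^t$, $Y^t:=\sum_ky_k^t$, and $G^t:=\sum_k\nabla g_k(z^{[t]_k})$, with $G^0:=0$. The first and third lines of (9) give $Y^{t+1}=\rho(X^{t+1}-X^t)$. The second and third give $Y^{t+1}=-G^{t+1}-(X^{t+1}-X^t)/\eta$. Hence

$$X^{t+1}=X^t-G^{t+1}/\bar\rho,\qquad Sz^{t+1}=X^t-G^t/\bar\rho,\tag{11}$$

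and consequently

$$z^1=z^0,\qquad \bar\rho S(z^{t+1}-z^t)=-2G^t+G^{t-1}\quad(t\ge1).\tag{12}$$

In schedule $0$ we have $G^t=\nabla F(z^t)$, so the splitting has no effect on $z^t$.

**Proposition 2.** *If $L(F)\le L$ and $\bar\rho=3L$, then $C_0\le6\Lambda L$ for every differentiable splitting.*

## V. Lower Bound Analysis

### A. Preliminaries

*1) Complexes:* A *complex* $\Theta$ on a finite set $W$ is a nonempty family of subsets, called faces, that is closed under taking subsets. Its counting numbers are defined as in (3), and its mass is $m(\Theta):=\sum_{V\in\Theta}|c_V|$. Its graph has the one-element faces as vertices and the two-element faces as edges.

A complex is *acyclic* if every clique of its graph is a face and the graph has no chordless cycle of length at least four. We use Dirac's theorem [20]: a nonempty finite graph without such cycles has a vertex whose neighbors form a clique.

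*2) Local models:* A *local model* on $\Theta$ consists of finite alphabets $\Omega_j$ for $j\in W$, and probability measures $\mu_U$ on $\prod_{j\in U}\Omega_j$ for $U\in\Theta$. We require that $\mu_V$ be the marginal of $\mu_U$ whenever $V\subseteq U$. Each point $x$ of $\Omega:=\prod_{j\in W}\Omega_j$ defines a subcomplex

$$\Gamma(x):=\{U\in\Theta:\ \mu_U(x_U)>0\}.$$

A *refinement* is a second local model with maps $\Omega_j'\to\Omega_j$ that carry each $\mu_U'$ to $\mu_U$. If $x'$ is mapped to $x$, then $\Gamma'(x')\subseteq\Gamma(x)$.

*3) A signed expectation:* Fix $o\in\Omega$. For $u:\Omega\to\mathbb R$, define $u_{[U]}$ by (4), with $u(x_V,o_{W\setminus V})$ in place of $u(P_Vz)$. Put

$$\mathbb E^*u:=\sum_{U\in\Theta}\int u_{[U]}\,d\mu_U.$$

This functional is linear. By the remarks after (4) and the consistency of the marginals,

$$\mathbb E^*u=\int u\,d\mu_B\quad\text{whenever $u$ depends only on $x_B$ with }B\in\Theta.\tag{13}$$

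We call $u$ *$\Theta$-splittable* if it is a sum of functions of this kind.

*4) Two frustrated models:* A local model is *frustrated* if $\Gamma(x)\ne\Theta$ for every $x\in\Omega$.

Suppose first that $\Theta$ consists of the empty set and the vertices and edges of a cycle. Give each vertex a uniform bit. Require the two bits to differ on one edge and to agree on every other edge. This model is frustrated.

Suppose next that $\Theta$ consists of all proper subsets of $W$, with $|W|\ge3$. Let $\Omega_j$ be the set of vectors $x_j\in\mathbb F_2^{W\setminus\{j\}}$ whose entries sum to $1$ for one distinguished $j$, and to $0$ for all other $j$. Let $\mu_U$ be uniform on the tuples satisfying $x_j(l)=x_l(j)$ for all distinct $j,l\in U$.

For $j\in U\subsetneq W$, each such tuple on $U\setminus\{j\}$ has exactly $2^{|W|-|U|-1}$ extensions to $U$, so the marginals are consistent. No $x\in\Omega$ satisfies all the pairwise equalities, since summing all its entries would give $0=1$. This *parity model* is therefore frustrated.

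### B. Main results and proofs

**Theorem 1.** *For every family of coordinate projections and every variable $i$,*

$$\frac{M_i}{2\Lambda(\nu_i+1)}\le\Pi\le rM.\tag{14}$$

*In particular, $M/(2r\Lambda^2)\le\Pi\le rM$. For every $d\ge2$,*

$$\frac{2^d-1}{2(d+1)(d+2)}\le\Pi(d)\le2^{d+1}-1.\tag{15}$$

Thus a class of networks has a price polynomial in the degree exactly when its local counting masses are polynomial in the degree. The next result shows that the loss affects the algorithm itself.

**Theorem 2.** *Fix a variable $i$, and suppose that*

$$\kappa:=\frac1\Lambda\left(\frac{M_i}{8(\nu_i+1)}-\frac12\right)>0.$$

*There is a splittable $C^\infty$ function $F\ge0$ with $L(F)\le1$ such that every $C^2$ splitting of $F$ has a node $k$ with the following properties.*

*(a) At some global minimizer of $F$, we have $\partial_i^2g_k\le-\kappa$.*

*(b) If $\bar\rho S_{ii}<3\kappa$, then $C_k=\infty$. If $\bar\rho S_{ii}\ge3\kappa$, then $C_0\ge4\kappa/3$.*

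On the circular network, $\kappa$ is of order $2^d/d^2$. Proposition 2 gives a synchronous rate constant of at most $6(d+1)$. Yet any $C^2$ splitting and parameters that tolerate a one-step lag have a rate constant of $\Omega(2^d/d^2)$, even when no lag occurs.

The price also determines when convexity can be passed to the nodes.

**Corollary 1.** *Consider the splittable functions $F$ with $L(F-\frac12\|\cdot\|^2)\le\varepsilon$, where $0<\varepsilon<1$. If $\varepsilon<1/(\Lambda\Pi)$, all of them have a splitting into convex losses. If $\varepsilon>2/\Pi$, some of them have none.*

The lower bounds come from a $\Theta$-splittable function $f$ for which $\|f\|_\infty$ is small and $\mathbb E^*f$ is large. By (13), every splitting of such a function must contain large terms. Given a complex $\Theta$ on a set $W$ of size $\nu$, define

$$b(U):=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\operatorname{sgn}c_V,\qquad b(\Gamma):=\sum_{U\in\Gamma}b(U)$$

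for faces $U\in\Theta$ and subcomplexes $\Gamma\subseteq\Theta$. The first lemma shows that these weights separate $\Theta$ from its acyclic subcomplexes.

**Lemma 1.** *We have $b(\Theta)=m(\Theta)$. Every acyclic $\Gamma\subseteq\Theta$ satisfies $|b(\Gamma)|\le2\nu+1$.*

If every $\Gamma(x)$ were acyclic, we could take $f(x)=b(\Gamma(x))$. The following weaker property is enough.

**Lemma 2.** *Every local model has a refinement such that, whenever $x'$ is mapped to $x$ and $\Gamma(x)$ is not acyclic, $\Gamma'(x')$ is strictly smaller than $\Gamma(x)$.*

**Lemma 3.** *There are a local model on $\Theta$ and a $\Theta$-splittable function $f$ with*

$$\|f\|_\infty\le2(\nu+1),\qquad \mathbb E^*f=m(\Theta).$$

The last lemma converts function values into curvature. Let $\Theta_i:=\{V\subseteq W_i:V\cup\{i\}\in\Sigma\}$. Its counting numbers are the $c_{V\cup\{i\}}$ of (3), so $m(\Theta_i)=M_i$.

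**Lemma 4.** *Let $q:\Omega\to\mathbb R$ be $\Theta_i$-splittable, and let $\delta>0$. There is a splittable $C^\infty$ function*

$$F(z)=(1-\cos z_i)\,\bar q(z_{W_i})$$

*with $\min q\le\bar q\le\max q$ and $L(F)\le\|q\|_\infty+\delta$. For each $x\in\Omega$, the function $\bar q$ takes the value $q(x)$ at a point $z(x)$. The coordinate $z_j(x)$ depends only on $x_j$ if $j\in W_i$, and is zero otherwise.*

The alphabets in Lemma 3 are extremely large. An exponential gap with a smaller base already occurs in an explicit model.

**Example 5.** Take the parity model on $\nu$ variables. The faces of $\Gamma(x)$ are the independent sets of the graph $D$ of pairs with $x_j(l)\ne x_l(j)$. Let $f(x)=I(D)$, where $I(D)$ is the sum of $(-2)^{|U|}$ over the independent sets $U$. Then $|\mathbb E^*f|=2^\nu-1$.

On the other hand, $|I(D)|\le3^{\nu/2}$ for every graph on $\nu$ vertices. If all degrees are at most one, $I(D)$ has a factor $-1$ for each isolated vertex and $-3$ for each edge. Otherwise, take a vertex $j$ of degree at least two, with closed neighborhood $N[j]$. The identity $I(D)=I(D-j)-2I(D-N[j])$ and induction give $|I(D)|\le5\cdot3^{(\nu-3)/2}\le3^{\nu/2}$.

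Lemmas 1–4 are proved in Appendices A–D, and Theorems 1 and 2 in Appendices E and F. Appendix G contains the remaining proofs.

## VI. Conclusion

Requiring each node's loss to be smooth can be exponentially stronger than requiring the objective to be smooth, even when the losses are chosen optimally. For coordinate projections, the counting numbers of the network determine this gap up to polynomial factors. With linear surrogates, synchronous DISC-ADMM is unaffected by the gap, while tolerating a one-step lag exposes it. Two-hop neighborhoods remove it. We have not determined the exact polynomial factor in (15), or an analogue of (14) for non-commuting projections.

## Appendix A: Proof of Lemma 1

Exchanging the order of summation gives $b(\Theta)=\sum_Vc_V\operatorname{sgn}c_V=m(\Theta)$. Möbius inversion gives $\sum_{U\subseteq V}b(U)=\operatorname{sgn}c_V$ for each face $V$.

Let $\Gamma\neq\{\emptyset\}$ be acyclic. By Dirac's theorem, it has a vertex $j$ that forms a clique $V$ together with its neighbors. Then $V$ is a face, and the faces containing $j$ are exactly the subsets of $V$ containing $j$. Their total weight is

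$$\operatorname{sgn}c_V-\operatorname{sgn}c_{V\setminus\{j\}},$$

which has absolute value at most $2$. Removing these faces leaves an acyclic complex with one vertex fewer. After at most $\nu$ removals only the empty face remains, and $|b(\emptyset)|\le1$. ∎

## Appendix B: Proof of Lemma 2

Call $y\in\Omega$ *bad* if $\Gamma(y)$ is not acyclic. For each bad $y$, choose a set $B_y$ that is either a minimal clique that is not a face of $\Gamma(y)$, or a chordless cycle of length at least four.

In the first case, $|B_y|\ge3$ and the faces of $\Gamma(y)$ inside $B_y$ are its proper subsets. In the second case, they are the empty set and the vertices and edges of the cycle. In either case, Section V-A provides a frustrated model $(\pi_J^y)$ on these faces.

A letter of $\Omega_j'$ consists of a letter of $\Omega_j$ and one label for each bad $y$. That label is either a blank or, if $j\in B_y$, a letter of the $j$th alphabet of $\pi^y$. The map $\Omega'_j\to\Omega_j$ forgets the labels.

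To sample from $\mu_U'$, first draw $x_U$ from $\mu_U$. For each bad $y$, let

$$J_y:=\{j\in U\cap B_y:\ x_j=y_j\}.$$

Since $y_{J_y}=x_{J_y}$ has positive probability, $J_y$ is a face of $\Gamma(y)$. Draw the $y$-labels on $J_y$ from $\pi^y_{J_y}$, and leave the other $y$-labels blank. Do this independently for the different $y$.

Restricting the sample to $V\subseteq U$ replaces $J_y$ by $J_y\cap V$. Given $x_U$, the remaining $y$-labels have law $\pi^y_{J_y\cap V}$, which depends only on $x_V$. Hence the marginal of $\mu'_U$ is $\mu_V'$, and we have a refinement.

Finally, suppose that $x'$ is mapped to a bad point $y$ and $\Gamma'(x')=\Gamma(y)$. For every face $J\subseteq B_y$ of $\Gamma(y)$, we have $\mu_J'(x_J')>0$. The $y$-labels of $x'$ on $J$ therefore lie in the support of $\pi_J^y$. This contradicts the frustration of $\pi^y$. ∎

## Appendix C: Proof of Lemma 3

Start with the model whose alphabets have one letter, and apply Lemma 2 repeatedly, $R:=6^\nu$ times. For a point $x$ of the final model, let $\Gamma_\ell(x)$ be the complex of its image in model $\ell$. Then

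$$\Gamma_0(x)\supseteq\Gamma_1(x)\supseteq\dots\supseteq\Gamma_R(x).$$

Define

$$f(x):=\frac1R\sum_{\ell=0}^{R-1}b(\Gamma_\ell(x))=\frac1R\sum_{\ell=0}^{R-1}\sum_{U\in\Theta}b(U)\,1[U\in\Gamma_\ell(x)].$$

The indicator $1[U\in\Gamma_\ell(x)]$ depends only on $x_U$, so $f$ is $\Theta$-splittable. Refinements preserve the measures, so this indicator equals one almost surely under the final $\mu_U$. By (13) and Lemma 1, $\mathbb E^*f=b(\Theta)=m(\Theta)$.

For fixed $x$, at most $2^\nu$ inclusions in the chain are strict. By Lemma 2, $\Gamma_\ell(x)$ is therefore acyclic for all but at most $2^\nu$ indices $\ell<R$. At the exceptional indices we use $|b(\Gamma)|\le\sum_{U\subseteq W}2^{|U|}=3^\nu$. Lemma 1 then gives

$$|f(x)|\le2\nu+1+2^\nu3^\nu/R=2\nu+2.\qquad∎$$

## Appendix D: Proof of Lemma 4

Identify $\Omega_j$ with $\{1,\dots,|\Omega_j|\}$. For each $j$, choose nonnegative $C^\infty$ functions $\psi_{j,a}$ on $\mathbb R$, indexed by $a\in\Omega_j$, with bounded derivatives, $\sum_a\psi_{j,a}=1$, and $\psi_{j,a}(a)=1$. For $\epsilon>0$, put

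$$\bar q(z_{W_i}):=\sum_{x\in\Omega}q(x)\prod_{j\in W_i}\psi_{j,x_j}(\epsilon z_j),\qquad z_j(x):=x_j/\epsilon\quad(j\in W_i).$$

Then $\bar q$ is a convex combination of values of $q$, and it equals $q(x)$ at $z(x)$.

A term of $q$ that depends only on $x_B$ produces a term of $\bar q$ that depends only on $z_B$. For $B\in\Theta_i$, the set $B\cup\{i\}$ lies in some $\mathcal N_k$. Hence $F$ is splittable.

Uniformly in $z$,

$$\nabla^2F(z)=\cos z_i\ \bar q(z_{W_i})\,e_ie_i^\top+O(\epsilon).$$

Taking $\epsilon$ small gives the bound on $L(F)$. ∎

## Appendix E: Proof of Theorem 1

The upper bounds are (6) and (8). For the lower bound, take $f$ from Lemma 3 with $\Theta=\Theta_i$, and apply Lemma 4 with $q=f$. Then $L(F)\le2(\nu_i+1)+\delta$.

Let $\{g_k\}$ be any splitting of $F$. For $\tau>0$, define

$$D_\tau g(z):=\big(g(z+\tau e_i)-2g(z)+g(z-\tau e_i)\big)/\tau^2.$$

We have $|D_\tau g_k|\le L(g_k)$, and $D_\tau g_k=0$ for $k\notin\mathcal A_i$. Therefore

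$$\frac{2(1-\cos\tau)}{\tau^2}\,f(x)=\sum_{k\in\mathcal A_i}D_\tau g_k(z(x)).$$

The $k$th term depends only on the coordinates of $x$ in $\mathcal N_k\setminus\{i\}$, which is a face of $\Theta_i$. Apply $\mathbb E^*$, use (13), and let $\tau\to0$. This gives

$$M_i\le\sum_{k\in\mathcal A_i}L(g_k)\le\Lambda\max_kL(g_k).$$

Since $\delta$ is arbitrary, (14) follows. The lower bound in (15) follows from Example 2, with degree $d$ if $d$ is even and $d-1$ if $d$ is odd. ∎

## Appendix F: Proof of Theorem 2

*Proof of (a).* With $f$ as in Appendix E, put

$$q:=\frac12-\frac{f}{8(\nu_i+1)}.$$

Then $1/4\le q\le3/4$ and $\mathbb E^*q=-\Lambda\kappa$. Lemma 4 with $\delta=1/4$ gives $F\ge0$ with $L(F)\le1$. At every point $z(x)$,

$$F=0,\qquad\nabla F=0,\qquad\nabla^2F=q(x)\,e_ie_i^\top.$$

For a $C^2$ splitting, we thus have $q(x)=\sum_{k\in\mathcal A_i}\partial_i^2g_k(z(x))$. By (13), the expectations of these at most $\Lambda$ terms add up to $-\Lambda\kappa$. Hence $\partial_i^2g_k(z(x))\le-\kappa$ for some $k$ and $x$.

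*Proof of (b).* Fix this pair, and write $z^*:=z(x)$ and $a:=q(x)>0$. Put $H:=\nabla^2g_k(z^*)$ for schedule $k$, and $H:=0$ for schedule $0$.

Start the algorithm at $z^0=z^*+\sigma e_i$. For $\sigma=0$, all iterates equal $z^*$. Let $u^t$ and $p^t$ be the derivatives of $z^t$ and $G^t$ with respect to $\sigma$ at zero. By (12), $u^0=u^1=e_i$, $p^0=0$, and for $t\ge1$,

$$p^t=a\,u_i^te_i-H(u^t-u^{t-1}),\qquad\bar\rho S(u^{t+1}-u^t)=-2p^t+p^{t-1}.\tag{16}$$

As $\sigma\to0$, we have $F(z^0)/\sigma^2\to a/2$ and $\|\nabla F(z^t)\|^2/\sigma^2\to a^2(u_i^t)^2$ for each fixed $t$. The rate constant $C$ of the schedule therefore satisfies

$$C\ge2a\sum_{t\ge1}(u_i^t)^2.\tag{17}$$

For small $s$, define

$$\hat u(s):=\sum_{t\ge1}u^ts^{t-1},\qquad \hat v:=(1-s)\hat u-e_i,\qquad \omega:=s(2-s).$$

Multiplying the second equation of (16) by $s^t$ and summing gives $(\bar\rho S-\omega H)\hat v=-a\omega\hat u_ie_i$. Solving for $\hat v_i$ yields

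$$\hat u_i(s)\,\Phi(s)=1,\qquad\Phi(s):=1-s+a\omega\,e_i^\top(\bar\rho S-\omega H)^{-1}e_i.\tag{18}$$

If $C<\infty$, then $\hat u_i$ is analytic in the open unit disk by (17). In that case (18) extends to the disk, and the rational function $\Phi$ has no zero there.

Consider schedule $k$, and suppose that $\bar\rho S_{ii}<3\kappa$. Expanding $S^{-1/2}e_i$ in the eigenspaces of $S^{-1/2}HS^{-1/2}$ gives

$$\Phi(s)=1-s+a\sum_j\frac{w_j\,\omega}{\bar\rho-\omega\theta_j},$$

where the $\theta_j$ are the eigenvalues that receive a weight $w_j>0$. Since $S$ is diagonal, their weighted mean is $H_{ii}/S_{ii}$. The smallest of them therefore satisfies $\theta_1\le-\kappa/S_{ii}<-\bar\rho/3$.

As $s$ decreases from $0$ to $-1$, the value $\omega$ decreases from $0$ to $-3$. So $\omega=\bar\rho/\theta_1$ at some $s_1\in(-1,0)$. On $(s_1,0]$, all denominators are positive and all terms of the sum are nonpositive. Moreover, $\Phi(0)=1$ and $\Phi(s)\to-\infty$ as $s\downarrow s_1$. Hence $\Phi$ has a zero in $(s_1,0)$, and $C_k=\infty$.

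Now consider schedule $0$, where we may assume that $C_0<\infty$. Put $\gamma:=a/(\bar\rho S_{ii})$, so that $\Phi(s)=1-s+\gamma s(2-s)$. At $s=1/(1+\gamma)$, we have $0<\Phi(s)\le3\gamma s$ and $1-s^2\ge2\gamma s^2$. The Cauchy–Schwarz inequality gives

$$\sum_{t\ge1}(u_i^t)^2\ge(1-s^2)\,\hat u_i(s)^2\ge\frac2{9\gamma}.$$

By (17), $C_0\ge\frac49\bar\rho S_{ii}$. This is at least $4\kappa/3$ when $\bar\rho S_{ii}\ge3\kappa$. ∎

## Appendix G: Remaining Proofs

*Proof of Proposition 1.* Normalize $L(F)=1$, and regard Hessians as elements of $L^\infty$. For each $\ell$, the Hessians of functions with $L(u)\le\ell$ form a convex, translation-invariant, weak-* compact set.

Write $\Delta_vu:=u(\cdot+v)-u$ and $R_0:=F$. We construct functions $R_k$ with $L(R_k)\le2^k$ and

$$\Delta_{v_{k+1}}\cdots\Delta_{v_K}\nabla^2R_k=0\quad\text{for all }v_l\in\ker P_l.\tag{19}$$

For $k=0$, this follows from (1). Given $R_{k-1}$, take the weak-* closed convex hull of the translates of $\nabla^2R_{k-1}$ along $\ker P_k$. By the Markov–Kakutani fixed point theorem, it contains a Hessian $\nabla^2u_k$ that is invariant under these translations, with $L(u_k)\le2^{k-1}$. By (19) for $k-1$, the operator $\Delta_{v_{k+1}}\cdots\Delta_{v_K}$ is constant on the hull. Hence $R_k:=R_{k-1}-u_k$ has the required properties. In particular, $R_K$ is affine.

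For $v\in\ker P_k$, the derivative $\partial_vu_k$ has zero Hessian and is therefore affine. Integrating from $P_kz$ to $z$ shows that $u_k(z)-u_k(P_kz)$ is a quadratic polynomial. It follows that

$$Q(z):=F(z)-\sum_ku_k(P_kz)$$

is a splittable quadratic polynomial with $L(Q)\le2^K$. Mollifying a splitting of $Q$ with an even, compactly supported kernel changes its sum only by a constant. Taking second-order Taylor polynomials then gives a quadratic splitting. Thus $Q$ splits with constants at most $2^K\Pi_{\rm quad}$, and adding the functions $u_k(P_kz)$ proves the claim. ∎

*Proof of Proposition 2.* Put $\xi^t:=S^{-1}X^t$ and $\delta^t:=-(\bar\rho S)^{-1}G^t$. By (11), $\xi^0=z^0$, $\delta^0=0$, $\xi^t=\xi^{t-1}+\delta^t$, and $z^t=\xi^{t-1}+\delta^{t-1}$. Smoothness of $F$ gives

$$F(\xi^t)\le F(\xi^{t-1})-\bar\rho\,\langle\delta^t,S\delta^t\rangle+L\|\delta^{t-1}\|\,\|\delta^t\|+\tfrac L2\|\delta^t\|^2.$$

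Summing and using $S\succeq I$, we obtain

$$\big(\bar\rho-\tfrac32L\big)\sum_{t\ge1}\langle\delta^t,S\delta^t\rangle\le F(z^0)-\inf F.$$

Since $\|\nabla F(z^t)\|^2\le\bar\rho^2\Lambda\langle\delta^t,S\delta^t\rangle$, the choice $\bar\rho=3L$ gives $C_0\le6\Lambda L$. ∎

*Proof of Corollary 1.* The functions $Q_k(z):=\frac12z^\top S^{-1}P_kz$ split $\frac12\|z\|^2$, and $P_k/\Lambda\preceq\nabla^2Q_k\preceq P_k$.

If $\varepsilon<1/(\Lambda\Pi)$, then $F-\frac12\|\cdot\|^2$ has a splitting with smoothness constants at most $1/\Lambda$. Adding $Q_k$ to its $k$th term makes that term convex.

If $\varepsilon>2/\Pi$, choose a splittable $F_0$ with $L(F_0)=\varepsilon$ such that every splitting of $F_0$ has a term with smoothness constant greater than $2$. Suppose that $F:=\frac12\|\cdot\|^2+F_0$ had a convex splitting $\{g_k\}$. Then

$$\|\cdot\|^2-g_k=\big(\|\cdot\|^2-F\big)+\sum_{l\ne k}g_l$$

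would be convex, so $0\preceq\nabla^2g_k\preceq2I$ in the sense of distributions. The functions $g_k-Q_k$ would then split $F_0$ with constants at most $2$, a contradiction. ∎
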